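# Deterministic three-term PRP algorithms without function values, and the cost of dropping the gradient Lipschitz continuity condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan, Yang and Zhang (*Numer. Algorithms*, 2022) proposed a three-term PRP algorithm that has no line search and whose iterates do not depend on function values. They stated that its gradients tend to zero without the gradient Lipschitz continuity condition. That statement fails for $|x|^{3/2}$, and we ask what any deterministic method using only derivatives can achieve. Call a method convergent if the gradients at all the points it evaluates tend to zero. For functions bounded below on $R^n$, we prove the following. (i) Given $\nu\in(0,1]$, a three-term PRP algorithm with an explicit step is convergent for $\nu$-Hölder gradients and reaches $\|g_k\|\le\epsilon$ in $O(\epsilon^{-(1+\nu)/\nu})$ iterations. (ii) For $n\ge2$, every deterministic derivative-only method that is convergent for $\nu$-Hölder gradients needs $\Omega(\epsilon^{-(1+\nu)/\nu})$ evaluations already on smooth functions with $L$-Lipschitz gradient, for some $L$ depending on the method. Thus the usual bound $O(\epsilon^{-2})$ is lost when $\nu<1$. (iii) For $n\ge2$, one such method can cover a family of moduli of continuity if and only if a single modulus dominates the family. In particular, none covers all uniformly continuous gradients. (iv) For descent methods these obstructions persist on coercive functions. However, a non-descent method based on exhaustive search is convergent on every continuously differentiable function with a bounded initial level set.

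**Keywords** Conjugate gradient · Nonconvex functions · Objective-function-free methods · Modulus of continuity · Complexity lower bound

**Mathematics Subject Classifications (2010)** 90C26 · 90C60

## 1 Introduction

This paper concerns the problem

$$\min\{f(x)\mid x\in R^n\},\tag{1.1}$$

where $f$ is continuously differentiable and bounded below. Write $g=\nabla f$, $g_k=g(x_k)$ and $y_{k-1}=g_k-g_{k-1}$. A conjugate gradient (CG) method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=0,1,2,\dots.\tag{1.2}$$

The classical convergence theorems for CG methods [1, 4, 5] rest on two ingredients: a line search and the Lipschitz continuity of $g$. So does the analysis of the three-term Polak–Ribière–Polyak (MPRP) method of Zhang, Zhou and Li [16], whose directions satisfy the sufficient descent relation

$$g_k^Td_k=-\|g_k\|^2.\tag{1.3}$$

Many later analyses combine (1.3) with the trust region property

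$$\|d_k\|\le c_M\|g_k\|.\tag{1.4}$$

Either ingredient can be removed separately. With a Wolfe line search, the first algorithm of Yuan, Yang and Zhang [15] and the method of Li, Ni and Zhang [8] need no Lipschitz condition. With a Lipschitz gradient, CG methods can use explicit steps [3, 11], and AdaGrad-type methods reach $\|g_k\|\le\epsilon$ in $O(\epsilon^{-2})$ iterations without evaluating $f$ [6, 13].

Yagishita and Ito [14] remove the line search and weaken the smoothness at the same time. Their method needs $O(\epsilon^{-2})$ iterations for Lipschitz gradients and $O(\epsilon^{-(1+\nu)/\nu})$ for $\nu$-Hölder gradients, without knowing $\nu$. Its steps are computed from function values.

The second algorithm of [15] attempts more. Its iterates are determined by gradients alone, and [15, Theorem 2] asserts that

$$\lim_{k\to\infty}\|g_k\|=0\tag{1.5}$$

with no quantitative smoothness assumption. Section 2 shows that this is incorrect, but the attempt raises a question. *Can a deterministic method that never evaluates $f$ guarantee (1.5) without the Lipschitz condition, and what must it then give up on smooth problems?*

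As in that algorithm, every point at which derivatives are evaluated counts as an iterate. This convention and the full limit in (1.5) both matter. If trial points were exempt, or if $\liminf$ were enough, enumerating a dense set would solve the problem.

The closest negative results that we know are the following. Patel and Berahas [9] and Varner and Patel [12] construct functions with locally Lipschitz gradients on which particular gradient-only methods diverge. Jordan et al. [7, Theorem 3.2] rule out finite-time guarantees for deterministic gradient-only methods on nonsmooth functions. Chewi, Bubeck and Salim [2] prove that these methods need $\Omega(\epsilon^{-2})$ evaluations for Lipschitz gradients, even in dimension one. We borrow from these works the idea of hiding an increase of $f$ between evaluation points. None of them relates convergence on one class of functions to speed on another, and that relation is our main subject.

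All methods below are deterministic. The results are as follows.

- For any prescribed modulus of continuity $\omega$, Algorithm 1 satisfies (1.3)–(1.5) on all functions whose gradient has modulus $O(\omega)$. It needs at most $C/(\epsilon\,\omega^{-1}(\epsilon/C))$ iterations (Theorem 1).
- For $n\ge2$, any derivative-only method that guarantees (1.5) on this class needs $c/(\epsilon\,\omega^{-1}(\epsilon/c))$ evaluations on a class of smooth functions with a fixed, method-dependent Lipschitz constant (Theorem 2). For example, convergence for all $\frac12$-Hölder gradients raises the cost on smooth problems from order $\epsilon^{-2}$ to order $\epsilon^{-3}$.
- For $n\ge2$, a family of moduli can be covered by some derivative-only method exactly when one modulus dominates it, and then Algorithm 1 covers it (Theorem 3).
- Bounded level sets do not help descent methods (Theorem 4). They do allow a non-descent method, Algorithm 2, to achieve (1.5) under mere continuous differentiability (Theorem 5).

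Section 2 gives the counterexample and Algorithm 1, which is analyzed in Section 3. Section 4 contains the lower bounds, and Section 5 treats Algorithm 2.

## 2 Motivation and algorithm

Both directions used in [15] have the form $d_0=-g_0$ and

$$d_k=-g_k+\theta_k\,\frac{(g_k^Ty_{k-1})d_{k-1}-(g_k^Td_{k-1})y_{k-1}}{\|g_{k-1}\|^2},\qquad k\ge1.\tag{2.1}$$

The choice $\theta_k=1$ gives the MPRP direction, and $\theta_k=\alpha_{k-1}$ gives the adaptive direction of [15].

The second algorithm of [15] takes $\theta_k=\alpha_k=1$. When a decrease test fails, it overwrites the stored value of $f(x_{k+1})$, which has no effect on the iterates. For $n=1$ the fraction in (2.1) vanishes. With $f(x)=|x|^{3/2}$ and $x_0=9/16$ we therefore obtain

$$x_k=(-1)^k\tfrac{9}{16},\qquad |g_k|=\tfrac98\quad\text{for all }k.$$

This function satisfies the hypotheses of [15, Theorem 2]. The proof there breaks down because the overwritten values need not be bounded below.

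To describe a valid step, call $\omega:[0,1]\to[0,1]$ a *modulus* if it is continuous, concave and strictly increasing, with $\omega(0)=0$ and $\omega(1)=1$. Then

$$\omega(s)\ge\omega(t)\min\{1,s/t\}\quad(0<t\le1),\qquad\text{and in particular }\omega(s)\ge s.\tag{2.2}$$

Let $\mathcal F_\omega$ be the class of functions that are bounded below and satisfy, for some $M\ge1$,

$$\|g(x)-g(z)\|\le M\omega(\|x-z\|)\qquad\text{whenever }\|x-z\|\le1.\tag{2.3}$$

The Hölder case is $\omega(t)=t^\nu$. By (2.2), each $\mathcal F_\omega$ contains all functions that are bounded below and have a Lipschitz gradient. Every member of $\mathcal F_\omega$ has a uniformly continuous gradient.

The following algorithm accumulates the predicted decrease and uses it to shorten later steps, in the spirit of AdaGrad-Norm [13]. It needs $\omega$ but not $M$.

**Algorithm 1: A three-term PRP algorithm without function values**

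- Step 0: Choose $x_0$ and a modulus $\omega$. Set $d_0=-g_0$, $b_0=1$ and $k=0$.
- Step 1: If $g_k=0$, stop.
- Step 2: Set $\chi_k=\min\{1,\|g_k\|^2/\|d_k\|\}$, $\eta_k=\omega^{-1}(\chi_k/b_k)$ and $\alpha_k=\eta_k/\|d_k\|$.
- Step 3: Set $x_{k+1}=x_k+\alpha_kd_k$ and $b_{k+1}=b_k+\eta_k\chi_k$.
- Step 4: Compute $d_{k+1}$ from (2.1), with $\theta_{k+1}=1$ or $\theta_{k+1}=\alpha_k$.
- Step 5: Increase $k$ by one and return to Step 1.

Whenever a method stops, we regard its sequence of iterates as constant from then on.

## 3 The global convergence of Algorithm 1

We first verify the two properties of the direction.

**Lemma 1** *Let $f$ satisfy (2.3). Then Algorithm 1 has $0<\alpha_k\le1$, and it satisfies (1.3) and (1.4) with $c_M=1+2M$.*

*Proof* The numerator in (2.1) is orthogonal to $g_k$. This gives (1.3), and hence $\|d_k\|\ge\|g_k\|$. By (2.2) and $b_k\ge1$, we have $\eta_k\le\chi_k\le1$. Thus $\alpha_k\le\|g_k\|^2/\|d_k\|^2\le1$, and so $\theta_k\le1$. For $k\ge1$, (2.3) and Step 2 give

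$$\|y_{k-1}\|\le M\omega(\eta_{k-1})\le M\chi_{k-1}\le M\frac{\|g_{k-1}\|^2}{\|d_{k-1}\|}.$$

Consequently,

$$\|d_k\|\le\|g_k\|+\frac{2\|g_k\|\,\|y_{k-1}\|\,\|d_{k-1}\|}{\|g_{k-1}\|^2}\le(1+2M)\|g_k\|.\qquad\square$$

**Theorem 1** *Let $f\in\mathcal F_\omega$ satisfy (2.3) and $f(x_0)-\inf f\le\Delta$. Put $C=(1+2M+4M^2+2\Delta)^2$. For every $\epsilon\in(0,1]$, Algorithm 1 satisfies*

$$\#\{k\mid\|g_k\|>\epsilon\}\le\frac{C}{\epsilon\,\omega^{-1}(\epsilon/C)}.\tag{3.1}$$

*In particular, (1.5) holds.*

*Proof* Put $a_k=\eta_k\chi_k\le1$. The step has length $\eta_k$, so (1.3) and (2.3) yield

$$f(x_{k+1})\le f(x_k)-\eta_k\chi_k+M\eta_k\omega(\eta_k)=f(x_k)-a_k\Big(1-\frac M{b_k}\Big).\tag{3.2}$$

Since $b_0=1$ and $b_{k+1}=b_k+a_k$, the sum of $a_k$ over the indices with $b_k<2M$ is at most $2M$. These indices increase $f$ by at most $2M^2$ in total. Every other index decreases $f$ by at least $a_k/2$. Therefore

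$$\sup_k b_k=1+\sum_ka_k\le1+2M+2(\Delta+2M^2)=\sqrt C.$$

If $\|g_k\|>\epsilon$, Lemma 1 gives $\chi_k\ge\epsilon/(1+2M)\ge\epsilon/\sqrt C$. Hence

$$a_k\ge\frac{\epsilon}{\sqrt C}\,\omega^{-1}(\epsilon/C).$$

Comparing this with $\sum_k a_k\le\sqrt C$ proves (3.1). $\square$

*Remark 3.1* (1) For $\omega(t)=t^\nu$, the bound (3.1) is $O(\epsilon^{-(1+\nu)/\nu})$. The single modulus $\omega(t)=2/(2-\ln t)$ covers all Hölder exponents.

(2) The bound (3.1) does not improve in order when $f$ happens to be smooth. The next section shows that this cannot be avoided.

## 4 Lower bounds for methods without function values

Fix the starting point, which we translate to $x_0=0$. A *derivative-only method* is a deterministic rule assigning to each $f$ a sequence $\{x_k\}$, its *run* on $f$, with the following property. If a second function has the same gradient as $f$ in neighborhoods of $x_0,\dots,x_k$, then the two runs agree up to $x_{k+1}$. Such a method may use derivatives of every order, unlimited memory, restarts and uphill moves.

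The method is *convergent on* a class if its run on every member satisfies (1.5). We write $N(\epsilon,L)$ for the supremum of the first index $k$ with $\|g_k\|\le\epsilon$, taken over all $f\in C^\infty$ with $L$-Lipschitz gradient and $f(x_0)-\inf f\le6$.

The idea of the proof is to lead the method along a long shallow slope that ends in a steep drop. If it crosses the slope with few evaluations, we hide an increase of $f$ between them that cancels the drop. A second coordinate keeps the modified function free of stationary points, so the method gains nothing by going back. The process can then be repeated, and a convergent method must at some stage cross slowly.

Let $n\ge2$. Our functions depend only on the first two coordinates, called $u$ and $v$, and $u_k,v_k$ denote these coordinates of $x_k$. Put $\phi(s)=\ln(1+e^{-s})$. Then $\phi>0$, and $\phi'$ is negative, increasing, bounded and Lipschitz.

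Fix a nondecreasing $\Theta\in C^\infty(R)$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $a\le b$, the function

$$P_{a,b}(v)=\Theta(v-a+1)\,\Theta(b+1-v)$$

takes values in $[0,1]$, equals $1$ on $[a,b]$ and vanishes outside $(a-1,b+1)$. Fix also $\zeta\in C^\infty(R)$ with compact support in $(0,1)$, such that $\zeta\ge0$ and $\int\zeta=1$. The symbol $C_0$ denotes constants that depend only on $\Theta$ and $\zeta$.

For a given method, a *state of depth $m$* is a tuple $\sigma=(f,K,A,U)$ such that:

- (S1) $f\in C^\infty$ has bounded first and second derivatives, $f(0)=2\ln2$ and $f\ge2^{-m}-1$.
- (S2) $\partial_uf\le\phi'(u)$ everywhere, and $\partial_vf\le\phi'(v)$ whenever $u\ge U$ or $v\ge A$.
- (S3) The run on $f$ has $v_k<A$ for $0\le k\le K$.

The tuple $(\phi(u)+\phi(v),0,1,1)$ is a state of depth $0$, called the *root*. For a state of depth $m$ and an integer $j\ge1$, put

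$$\varepsilon_j=\frac{2^{-m-1}}{j+3}.$$

Call $j$ *admissible* if $\varepsilon_j<\min\{|\phi'(A+1)|,|\phi'(U)|\}$. All large $j$ are admissible.

**Lemma 2** *Suppose the method is convergent on the $C^\infty$ functions that are bounded below and have Lipschitz gradient. For each state $\sigma=(f,K,A,U)$ of depth $m$ and each admissible $j$, there are a function $F$ and a state $(f^+,K^+,A^+,U^+)$ of depth $m+1$ with the following properties, where*

$$t=t(\sigma,j)=\min\{1,\,j/(2K^+)\}.$$

1. *$F\in C^\infty$, $F(0)-\inf F\le6$, and $\nabla F$ has a Lipschitz constant $L_\sigma$ independent of $j$. The run on $F$ has $\|g_k\|>\varepsilon_j$ for all $k<K^+$.*
2. *$K^+>K$ and $A^+\ge A+1$. The run on $f^+$ has $\|g_{K^+}\|>1$.*
3. *The increment $E=f^+-f$ vanishes for $v\le A$, and $\nabla E$ vanishes for $v\ge A^+$. Moreover, with $s=\|x-z\|$,*

$$\|\nabla E(x)-\nabla E(z)\|\le C_0\Big(s+\frac1j\min\{1,s/t\}\Big).\tag{4.1}$$

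*Proof* **The test function.** Put $R=A+j+2$ and $\tau=P_{R,R+1}$, and define

$$\lambda(v)=-\varepsilon_j\int_{-\infty}^vP_{A+1,R},\qquad F=f+\lambda(v)-\int_{-\infty}^v\tau.$$

We have $-2^{-m-1}\le\lambda\le0$ and $\int\tau\le3$, so $F\ge-4$. Also $F=f$ for $v\le A$, so $F(0)-\inf F\le2\ln2+4<6$. The second derivatives of $F-f$ are bounded by $C_0$.

We claim that $\|\nabla F\|>\varepsilon_j$ whenever $v<R$. By (S2) and admissibility:

- if $u\le U$, then $\partial_uF\le\phi'(U)<-\varepsilon_j$;
- if $u>U$ and $v\le A+1$, then $\partial_vF\le\phi'(A+1)<-\varepsilon_j$;
- if $A+1<v<R$, then $\partial_vF\le\phi'(v)-\varepsilon_j<-\varepsilon_j$.

The method is convergent on $F$, so its run on $F$ has a first index $K^+$ with $v_{K^+}\ge R$. By (S3), the runs on $F$ and $f$ agree up to index $K$. Hence $K^+>K$, and property 1 holds. For the rest of the proof, $\{x_k\}$ is the run on $F$.

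**The steep part.** The point $x_{K^+}$ may lie far beyond $R$, so we place a second drop there. Put

$$V=\max\{v_{K^+},R+1\},\qquad\tau^+=1-(1-\tau)(1-P_{V,V}).$$

Then $\tau^+=\tau$ on $(-\infty,R]$ and $\tau^+(v_{K^+})=1$. The function $\tau^+$ takes values in $[0,1]$, vanishes outside $[R-1,V+1]$ and satisfies $|(\tau^+)'|\le C_0$. Its integral $H$ is at most $5$.

**The hidden increase.** Divide $[A+1,R-1]$, which has length $j$, into $J=\max\{j,2K^+\}$ cells of length $j/J=t$. Call a cell *free* if its interior contains none of $v_0,\dots,v_{K^+-1}$. At least $J/2$ cells are free, so their total length is at least $j/2$.

Let $e_i$ be the left endpoints of the free cells, and define

$$w(v)=a\int_{-\infty}^v\sum_i\zeta\Big(\frac{s-e_i}{t}\Big)\,ds,$$

with $a$ chosen so that $w(+\infty)=H$. Then $a\le10/j$, and therefore

$$0\le w'\le C_0/j,\qquad|w''|\le C_0/(jt).\tag{4.2}$$

Furthermore, $w'$ vanishes near each of $v_0,\dots,v_{K^+}$.

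Put $\rho(v)=w(v)-\int_{-\infty}^v\tau^+$. The function $w$ has reached $H$ before $\tau^+$ becomes nonzero. Thus $0\le\rho\le5$, and $\rho$ vanishes outside $[A+1,V+1]$.

**The new state.** Set

$$U^+=\max\{U,u_0+2,\dots,u_{K^+}+2\},\qquad A^+=V+2,\qquad\psi(u)=\Theta(U^+-u),$$

$$f^+=f+\lambda(v)+\rho(v)\psi(u).$$

Condition (S1) holds at depth $m+1$ because $\rho\psi\ge0$ and $\lambda\ge-2^{-m-1}$. Condition (S2) holds because $\rho\psi'\le0$ and $\lambda'\le0$, while $\rho'\psi=0$ whenever $u\ge U^+$ or $v\ge A^+$.

Near each $x_k$ with $k<K^+$ we have $\psi=1$, $w'=0$ and $\tau^+=\tau$. Hence $\nabla f^+=\nabla F$ there, and the runs on $f^+$ and $F$ agree up to $x_{K^+}$. This gives (S3). At the last of these points,

$$\partial_vf^+(x_{K^+})\le\phi'(v_{K^+})-\tau^+(v_{K^+})<-1,$$

which proves property 2.

Finally, the two nontrivial components of $\nabla E$ are $\rho\psi'$ and $\lambda'+(w'-\tau^+)\psi$. The statements about vanishing follow from the supports found above. The functions $\rho,\psi,\psi',\lambda',\tau^+$ are bounded by $C_0$ and are $C_0$-Lipschitz. Together with (4.2), this gives (4.1). $\square$

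Start from the root and apply Lemma 2 repeatedly, with every admissible $j$. This produces a tree $\mathcal T$ of states. The tree is countable and depends only on the method.

**Lemma 3** *Suppose the method is convergent on the $C^\infty$ members of $\mathcal F_\omega$. Then there is a state $\sigma\in\mathcal T$ such that*

$$\omega(t(\sigma,j))<1/j\qquad\text{for every admissible }j.\tag{4.3}$$

*Proof* By (2.2), the hypothesis of Lemma 2 holds, so $\mathcal T$ is defined. Suppose that no state satisfies (4.3). Then $\mathcal T$ has an infinite branch $(f_m,K_m,A_m,U_m)$, $m\ge0$, in which every transition has $\omega(t)\ge1/j$. By (4.1) and (2.2), the increments $E_m=f_{m+1}-f_m$ satisfy

$$\|\nabla E_m(x)-\nabla E_m(z)\|\le2C_0\,\omega(\|x-z\|)\qquad(\|x-z\|\le1).$$

Define $f_\infty=f_0+\sum_mE_m$. Since $E_m$ vanishes for $v\le A_m$ and $A_m\to\infty$, the sum is locally finite. Thus $f_\infty\in C^\infty$, and $f_\infty\ge-1$ by (S1). The gradient $\nabla E_m$ vanishes outside the strip $A_m<v<A_{m+1}$, and these strips are disjoint. For any pair $x,z$, at most two increments therefore contribute to $\nabla f_\infty(x)-\nabla f_\infty(z)$. Hence $f_\infty\in\mathcal F_\omega$.

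On the open set $\{v<A_m\}$ we have $f_\infty=f_m$. By (S3), the runs on these two functions have the same points and gradients up to index $K_m$. The run on $f_\infty$ thus has $\|g_{K_m}\|>1$ for every $m\ge1$. Since $K_m\to\infty$, this contradicts convergence. $\square$

**Theorem 2** *Let $n\ge2$, and let a derivative-only method be convergent on $\mathcal F_\omega$. Then there are $L,c,\epsilon_0>0$, depending on the method and on $\omega$, such that*

$$N(\epsilon,L)\ge\frac{c}{\epsilon\,\omega^{-1}(\epsilon/c)}\qquad\text{for all }0<\epsilon\le\epsilon_0.\tag{4.4}$$

*For $\omega(t)=t^\nu$, this gives $N(\epsilon,L)=\Omega(\epsilon^{-(1+\nu)/\nu})$, the order attained by Algorithm 1.*

*Proof* Let $\sigma$ be the state given by Lemma 3, and let $m$ be its depth. For admissible $j$, (4.3) gives $t(\sigma,j)<\omega^{-1}(1/j)\le1$. Hence $t(\sigma,j)=j/(2K^+)$, and

$$K^+>\frac{j}{2\,\omega^{-1}(1/j)}.$$

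Put $L=L_\sigma$, $c=2^{-m-3}$ and $j=\lceil2c/\epsilon\rceil$. For all sufficiently small $\epsilon$, this $j$ is admissible and $\varepsilon_j=4c/(j+3)\ge\epsilon$. Property 1 of Lemma 2 then yields

$$N(\epsilon,L)\ge K^+>\frac{c}{\epsilon\,\omega^{-1}(\epsilon/(2c))}\ge\frac{c}{\epsilon\,\omega^{-1}(\epsilon/c)}.\qquad\square$$

**Theorem 3** *Let $n\ge2$, and let $\mathcal W$ be a nonempty family of moduli. The following are equivalent.*

- *(a) Some derivative-only method is convergent on $\mathcal F_\omega$ for every $\omega\in\mathcal W$.*
- *(b) There is a modulus $\omega^*$ such that $\sup_{0<t\le1}\omega(t)/\omega^*(t)<\infty$ for every $\omega\in\mathcal W$.*
- *(c) Algorithm 1, with one suitable modulus, is convergent on $\mathcal F_\omega$ for every $\omega\in\mathcal W$.*

*In particular, no derivative-only method is convergent on all functions that are bounded below and have a uniformly continuous gradient.*

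*Proof* If (b) holds, then $\mathcal F_\omega\subset\mathcal F_{\omega^*}$ for each $\omega\in\mathcal W$, and Theorem 1 gives (c). Clearly (c) implies (a).

Assume (a), and enumerate the tree of the method as $\sigma_0,\sigma_1,\dots$. For $q\ge0$, let $r_q$ be the minimum of $2^{-q}$ and of all numbers $t(\sigma_i,2^p)$ with $0\le i,p\le q$ and $2^p$ admissible for $\sigma_i$. Then $\{r_q\}$ is positive, nonincreasing and tends to zero. The function

$$\omega^*(t)=\frac13\Big(t+\sum_{q\ge0}2^{-q}\min\{1,t/r_{q+1}\}\Big)$$

is a modulus.

Let $\omega\in\mathcal W$. By Lemma 3, some $\sigma_i$ satisfies (4.3), so $\omega(r_q)\le2^{-q}$ for all large $q$. For such $q$ and $r_{q+1}\le t\le r_q$, we obtain

$$\omega(t)\le2^{-q}\le3\,\omega^*(t).$$

Thus $\omega/\omega^*$ is bounded near zero, and by continuity it is bounded on $(0,1]$. This proves (b).

The family of all moduli violates (b), because $\sqrt{\omega^*}$ is a modulus whenever $\omega^*$ is. The last assertion follows. $\square$

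The functions used so far have unbounded level sets. For methods of CG type this can be avoided. Call a derivative-only method a *descent method* if all its runs satisfy

$$x_{k+1}-x_k\in\operatorname{span}\{g_0,\dots,g_k\},\qquad g_k^T(x_{k+1}-x_k)\le0.$$

This includes (1.2) and (2.1) with any nonnegative steps computed from derivatives.

**Theorem 4** *For descent methods, Theorem 2 and the implication (a)$\Rightarrow$(b) of Theorem 3 hold for every $n\ge1$, even if convergence is assumed only on the coercive members of the classes $\mathcal F_\omega$. In particular, no such method is convergent on all coercive functions with uniformly continuous gradient.*

*Proof* Take a function of one coordinate $v$, and add $\sqrt{1+z^2}-1$ for each remaining coordinate $z$. The span condition keeps the run on the $v$-axis, so it suffices to treat $n=1$.

We repeat the construction without $u$, $U$ and $\psi$. The root is $(\phi,0,1)$, the value at zero in (S1) becomes $\ln2$, and admissibility means $\varepsilon_j<|\phi'(A+1)|$. Condition (S2) is replaced by

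$$f'\le\phi'\quad\text{at }v_0,\dots,v_K\text{ and on }[v_K,\infty).\tag{4.5}$$

All state functions will equal $\phi$ plus a constant for large $|v|$.

Add $\int_{-\infty}^v\Theta(s-R)\,ds$ to the test function $F$. This makes $F$ coercive and leaves it unchanged for $v<R$. It also preserves the bounds on $F(0)-\inf F$ and on the second derivative.

A descent method cannot move to the left from a point where the derivative is negative. By (4.5) and induction, its run on $F$ is therefore nondecreasing until it first reaches $[R,\infty)$. At every earlier point, $F'(v_k)\le\phi'(v_k)$ and $F'(v_k)<-\varepsilon_j$. Thus $K^+$ exists and property 1 of Lemma 2 holds.

Define $\tau^+$ as before. Choose $w$ with total increase $H+1$ instead of $H$, which changes only the constant in (4.2). Set $f^+=f+\lambda+\rho$. Now $\rho\ge0$, and $\rho=1$ for $v\ge A^+$. Condition (4.5) passes to $f^+$, because $w'$ vanishes near the points $v_k$ with $k\le K^+$ and on $[R,\infty)$. Properties 2 and 3 follow as in Lemma 2.

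The limit function in Lemma 3 now satisfies

$$f_\infty(v)\ge\phi(v)-1+\#\{m\ge1\mid A_m\le v\},$$

so it is coercive. Lemma 3 therefore holds under the weaker hypothesis, and the proofs of Theorems 2 and 3 apply unchanged. $\square$

*Remark 4.1* (1) Suppose $n\ge2$ and a derivative-only method is convergent for every Hölder exponent. By Theorem 2, for each $p$ there is an $L$ with $N(\epsilon,L)\ge\epsilon^{-p}$ for all small $\epsilon$.

(2) One function value per iteration removes both obstructions. To see this, consider the following variant of the auto-conditioned gradient method [14]:

$$x_{k+1}=x_k-\eta_k\frac{g_k}{\|g_k\|},\qquad\eta_k=\frac{\min\{1,\|g_k\|\}}{b_k},\qquad b_0=1.$$

Double $b_k$ if $f(x_{k+1})>f(x_k)-\eta_k\|g_k\|/2$, and keep it otherwise. Let $f\in\mathcal F_\omega$ for any $\omega$, with $M$ and $\Delta$ as in Theorem 1. At a doubling,

$$\|g_k\|<2M\omega(\eta_k),\qquad f(x_{k+1})\le f(x_k)-\eta_k\|g_k\|+M/b_k.$$

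Hence $\sum_k\eta_k\|g_k\|\le2(\Delta+2M)$.

If there are finitely many doublings, (1.5) follows at once. Otherwise $\eta_k\to0$ and $\liminf\|g_k\|=0$. For fixed $\epsilon\le1$, each sufficiently late passage of $\|g_k\|$ from below $\epsilon$ to above $2\epsilon$ adds at least $\epsilon\,\omega^{-1}(\epsilon/(2M))$ to the sum. There are thus finitely many such passages, and (1.5) holds again.

If $g$ is $L$-Lipschitz with $L\ge1$, a doubling requires $b_k<2L$. Then $b_k\le4L$ throughout, and at most $8L(\Delta+2L)/\epsilon^2$ indices have $\|g_k\|>\epsilon$.

## 5 Algorithm 2 and its convergence for bounded level sets

We return to the hypothesis of [15].

**Assumption I** The function $f$ is continuously differentiable on $R^n$, and $\{x\mid f(x)\le f(x_0)\}$ is bounded.

By Theorem 4, no choice of steps computed from derivatives makes (2.1) convergent under Assumption I. We now show that the conclusion of [15, Theorem 2] is nevertheless attainable from gradients alone, once the descent requirement is dropped. The algorithm is an existence proof and is not intended for computation. Its bookkeeping follows the finite-injury method of computability theory [10].

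A *block* is a nonempty connected finite union of closed cubes from one dyadic grid. Any two points of a block $Q$ can be joined inside $Q$ by a polygonal path of length at most some constant $\ell(Q)$. A *candidate* is a triple $c=(Q,a,\gamma)$, where $Q$ is a block, $a\in Q$ has rational coordinates, and $\gamma>0$ is rational. Put

$$D(c)=\min_{\partial Q}f-f(a).$$

The *test of order $p$* estimates $D(c)$ from gradients. Evaluate $g(a)$, and choose a finite $1/p$-net in $\partial Q$. Join $a$ to each net point by a path as above, subdivided at points $z_i$ into segments of length at most $1/p$. Let $D_p(c)$ be the smallest of the resulting sums

$$\sum_ig(z_i)^T(z_{i+1}-z_i).$$

All evaluations take place in $Q$. The functions $f$ and $g$ are uniformly continuous on $Q$, and the paths have bounded length. Therefore

$$D_p(c)\to D(c)\qquad(p\to\infty).\tag{5.1}$$

Fix a list in which every candidate occurs infinitely often. The algorithm keeps a stack of candidates $c_j=(Q_j,a_j,\gamma_j)$ with $R^n=Q_0\supset Q_1\supset Q_2\supset\cdots$. Below, $h$ always denotes the current height of the stack.

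**Algorithm 2: A nested search using gradients only**

- Step 0: Start with an empty stack, counters $i_1=i_2=\dots=0$ and $p=1$.
- Step 1: Advance $i_{h+1}$ to the next position in the list whose block is contained in $Q_h$. Put that candidate on top of the stack.
- Step 2: Apply the test of order $p$ to $c_h$. Let $D$ be its result and $G$ the largest gradient norm it encounters. Increase $p$ by one.
- Step 3: If $G\le1/h$ and $D\ge\gamma_h$, go to Step 1.
- Step 4: Otherwise remove $c_h$ and every $c_j$ with $G>1/j$. Go to Step 1 if the stack is empty, and to Step 2 if it is not.

The iterates are $x_0$ followed by all evaluation points, in the order in which they are used.

**Theorem 5** *Under Assumption I, Algorithm 2 satisfies (1.5).*

*Proof* Call level $j\ge1$ *settled* if, from some time on, the entry $c_j$ is present and is never removed. Level $0$ is settled by convention. Once level $j\ge1$ has settled, every later test has $G\le1/j$, since otherwise Step 4 would remove $c_j$. It therefore suffices to show that every level settles.

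Suppose that level $j$ is settled but level $j+1$ is not. Then the stack has height $j$ infinitely often. If $j\ge1$, the entry $c_j$ is tested on each sufficiently late such occasion, and it must pass. In all cases, Step 1 is executed infinitely often at height $j$.

Let $Z$ be the set of minimizers of $f$ over the final set $Q_j$. If $j\ge1$, then (5.1) gives $D(c_j)\ge\gamma_j>0$, so $Z$ is a nonempty compact subset of the interior of $Q_j$. If $j=0$, the same conclusion follows from Assumption I. In both cases $g=0$ on $Z$.

For a sufficiently fine dyadic grid, the union $W$ of all closed cubes meeting $Z$ satisfies

$$Z\subset\operatorname{int}W,\qquad W\subset Q_j,\qquad\|g\|\le\frac1{j+1}\ \text{ on }W.$$

Let $Q$ be a connected component of $W$. It is a block that meets $Z$, and its boundary lies in $\partial W$ and so avoids $Z$. Thus $\min_{\partial Q}f>\min_Qf$. We can therefore choose a candidate $c=(Q,a,\gamma)$ with $D(c)>\gamma$.

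After level $j$ has settled, the counter $i_{j+1}$ advances infinitely often and skips no candidate whose block lies in $Q_j$. Hence $c$ is placed at level $j+1$ at arbitrarily late times. By (5.1), we can choose such a time after which $D_p(c)\ge\gamma$ for all later $p$.

While $c$ is on the stack, all evaluations lie in $Q$, so $G\le1/(j+1)$. Consequently $c$ passes each of its own tests and is not removed after a test of a higher entry. Thus level $j+1$ settles, a contradiction. The theorem follows by induction on $j$. $\square$

## 6 Conclusion

For deterministic methods that never evaluate $f$, dropping the gradient Lipschitz continuity condition has a definite cost. In dimension at least two, a method that guarantees $\|g_k\|\to0$ for all functions bounded below with $\nu$-Hölder gradient pays the Hölder rate $\epsilon^{-(1+\nu)/\nu}$ on some class of smooth functions. No such method covers all uniformly continuous gradients. Algorithm 1 attains this rate and covers every family of moduli that can be covered. Under Assumption I, convergence from gradients alone is impossible for descent methods but possible in general.

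Two questions remain. First, Algorithm 2 comes with no complexity bound. We do not know whether a non-descent method can be convergent under Assumption I and also keep the order $\epsilon^{-2}$ on functions that satisfy Assumption I and have a Lipschitz gradient. Second, the constant $L$ in Theorem 2 depends on the method, and it would be useful to estimate it for methods used in practice.
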